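\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\x}{\mathbf x}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{Derivative-Free Composite Optimization On The Simplex:\\
The Power Of A Third Function Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a composite convex problem on the $n$-dimensional simplex whose non-smooth term is
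$M$-Lipschitz in the Euclidean norm and is known only through stochastic function values. The
zeroth-order sliding method of \citet{bgg} evaluates each sample at two points and pays a factor
$\ln^2 n$ for the missing derivatives. We determine the true dependence on $n$, and find that it
changes exponentially when a third point is allowed. With two points per sample, every method needs
$\Omega(M^2\e^{-2}\ln n/\ln\ln n)$ samples to reach accuracy $\e$. With three points,
$O(M^2\e^{-2}(\ln(M/\e)+\ln\ln n))$ samples suffice. In high dimension both bounds are tight up to
constant factors, and no larger fixed number of points does better. Our method needs no sparsity of
gradients or solutions. It keeps the accelerated number of gradients of the smooth term, at the cost
of one more sample per gradient. In the decentralized setting it gives the doubly logarithmic bound
at every node without increasing the order of the number of communication rounds.
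\end{abstract}

\section{Introduction}
We study the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in X}\ \Psi_0(x)=f(x)+g(x),\qquad f(x)=\EE f(x,\xi),
\end{equation}
where $X$ is the probability simplex in $\R^n$, or any closed convex subset of the unit
$\ell_1$-ball. Both terms are convex. The term $g$ is smooth and its gradient is available. The term
$f$ is $M$-Lipschitz in the \emph{Euclidean} norm, and only values of its samples can be observed.

\citet{bgg} introduced this mixed oracle and applied it to decentralized optimization. Their method
{\tt zoSA} combines the gradient sliding of \citet{lan} with the two-point estimator of
\citet{shamir}. On the simplex, the leading term in its number of function values is
$M^2\e^{-2}\ln^2n$. For $g=0$ and uniformly Lipschitz samples, the $\ell_1$-randomization of
\citet{acpt} lowers this to $M^2\e^{-2}\ln n$, which is the best bound known to us.

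With subgradients the same problem costs only $O(M^2\e^{-2})$, since the simplex has Euclidean
diameter $\sqrt2$. The logarithms are therefore paid entirely for the lack of derivatives. We ask
how much of this price is necessary, and whether it depends on the convention that a sample is
evaluated at exactly two points.

On the Euclidean ball the convention hardly matters. There the price is a factor $n$, and using
$\kappa$ points per sample saves at most a factor $O(\kappa)$ in samples \citep{djww}. Up to
logarithms, the factor $n$ persists even for exact values \citep{kerger,zzql}. These results do not
decide the question on the simplex.

\subsection{Our contributions}
For $g=0$ on the simplex we prove the following bounds on the number of samples, in units of
$M^2/\e^2$. Here $\ell=\ln(M/\e)$.
\[
\begin{array}{c|c|c}
\text{points per sample}&\text{lower bound}&\text{upper bound}\\\hline
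2&\ln n/\ln\ln n&\ell+\ln n/\ln(2+\ell^{-1}\ln n)\\
3\text{ (or any fixed larger number)}&\ln\ln n&\ell+\ln\ln n
\end{array}
\]
The upper bounds hold for \eqref{eq:problem} with the same order of gradient evaluations as
{\tt zoSA} (Section~\ref{sec:main}), and for the decentralized problem with the same order of
communication rounds (Section~\ref{sec:dec}). They improve on $\ln n$ whenever $n$ is
superpolynomial in $M/\e$.

The double logarithm has its origin in adaptive sparse recovery. \citet{ipw} locate a dominant
coordinate of a fixed vector from $O(\ln\ln n)$ ratios of linear measurements, and \citet{pw} prove
this optimal. \citet{qt} use the technique to estimate approximately sparse gradients of smooth
deterministic functions. Selecting coordinates and then optimizing over them appears in
\citet{wdbs}, also under sparsity assumptions. In our setting gradients are dense, random, and may
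change abruptly between iterates, so recovering their large coordinates at each of the $\e^{-2}$
steps is too expensive. Our main point is that a multiscale schedule of searches suffices, and that
the whole schedule costs as much as a constant number of searches at the finest scale.

The two-point lower bound has a different source. A sample may scale the signal by a random factor.
Two differences of the same sample cancel this factor, while one difference cannot. One difference
therefore acts like a fading channel, whose capacity is doubly logarithmic in the signal-to-noise
ratio \citep{lm}.

\section{Notation and Definitions}
We write $\|\cdot\|_p$ for the $\ell_p$-norm and $\one[\cdot]$ for an indicator. The constants in
$O(\cdot)$ and $\Omega(\cdot)$ are absolute. Throughout, $n\ge16$, $0<\e\le M/7$, and
\[
\ell=\ln\frac M\e,\qquad \Lambda_2=\ell+\frac{\ln n}{\ln(2+\ell^{-1}\ln n)},\qquad
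\Lambda_3=\ell+\ln\ln n .
\]
On the Euclidean $(\e/M)$-neighborhood of $X$, each sample $f(\cdot,\xi)$ is assumed to be convex
and to satisfy
\begin{equation}\label{eq:lip}
|f(x,\xi)-f(x',\xi)|\le M(\xi)\|x-x'\|_2,\qquad \EE M(\xi)^2\le M^2 .
\end{equation}

\begin{definition}[$\kappa$-point oracle]
In one call the method names at most $\kappa$ points. The oracle draws a fresh $\xi$ and returns, for
each named point $z$, a number $\tilde f(z)$ with $|\tilde f(z)-f(z,\xi)|\le\Delta$. The errors may
be adversarial.
\end{definition}
If $f$ is deterministic, a call is simply $\kappa$ function values.

\begin{definition}[Proximal setup]
The gradient of $g$ is $L$-Lipschitz with respect to some norm $\|\cdot\|$ and its dual. A function
$\nu$ is $1$-strongly convex on $X$ in this norm, and
$V(x,y)=\nu(y)-\nu(x)-\la\nabla\nu(x),y-x\ra$. The starting point $x_0\in X$ satisfies
$V(x_0,x)\le D^2/2$ for all $x\in X$.
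\end{definition}
We take $\nu$ differentiable on $X$ or, on the simplex with $L>0$, equal to the entropy, for which
all iterates stay in the relative interior. One has $D\le2$ in the Euclidean setup, and $D^2=2\ln n$
in the entropic setup started at the barycenter.

\section{Main Result}\label{sec:main}
\subsection{Upper Bounds}\label{sec:upper}
We describe the method and state the lemmas for $M=1$. The general case follows by dividing $f$,
$g$, $\e$ and $\Delta$ by $M$. Numerical constants are not optimized. Set
\begin{equation}\label{eq:param}
\gamma=\frac{\e}{60M},\qquad
\delta^2=\frac{1}{n\max\{\lceil2^{64}\gamma^{-16}\rceil,\,20n\}},\qquad
r=\frac{\gamma\delta^2}{8n},\qquad\text{and assume }\ \Delta\le\frac{Mr\delta}{4}.
\end{equation}
The admissible relative noise is thus polynomial in $\e/(Mn)$.

Let $Z$ be uniform in the Euclidean unit ball and let $F(x)=\EE f(x+\gamma Z)$. To \emph{measure} a
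direction $d$ at $x\in X$, draw a fresh $Z$, put $z=x+\gamma Z$, and compute from one call
\[
y(d)=\frac{\|d\|_2}{r}\Bigl(\tilde f\bigl(z+rd/\|d\|_2\bigr)-\tilde f(z)\Bigr),\qquad y(0)=0 .
\]
A three-point call measures two directions with the same $(Z,\xi)$.

\begin{lemma}\label{lem:meas}
On $X$ the function $F$ is convex, differentiable and $1$-Lipschitz in $\|\cdot\|_2$, and
$f\le F\le f+\gamma$. The vector $G=\nabla f(z,\xi)$ exists almost surely. Conditionally on the past
and on $d$,
\[
\EE G=\nabla F(x),\qquad \EE\|G\|_2^2\le1,\qquad
\EE\bigl(y(d)-\la G,d\ra\bigr)^2\le\delta^2\|d\|_2^2 .
\]
\end{lemma}

Our first tool looks for coordinates of $\nabla F(x)$ of size at least $\mu\in[\gamma,1]$. Put
\[
\beta=\frac{256}{\mu^2},\qquad B_0=\lceil\beta^8\rceil,\qquad B_{k+1}=w_kB_k,\qquad
\bigl(w_k,\varphi(c)\bigr)=
\begin{cases}
\bigl(\lfloor B_k^{1/4}\rfloor,\ c\bigr),&\kappa=3,\\
\bigl(\lfloor\frac14\log_\beta B_k\rfloor,\ \beta^c\bigr),&\kappa=2.
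\end{cases}
\]
In both cases $w_k\ge2$ and $\varphi(w_k)\le B_k^{1/4}$. Let $K$ be the least $k\ge1$ with
$B_k\ge20n$. The \emph{cells of level $k$} are the $B_k$ equal half-open subintervals of $[0,1)$. A
cell $I$ of level $k$ has children $I^1,\dots,I^{w_k}$ of level $k+1$. Given labels
$\omega_j\in[0,1)$ and signs $s_j$ for $j=1,\dots,n$, define two directions by
\[
(d_I)_j=s_j\one[\omega_j\in I],\qquad d'_I=\sum_{c=1}^{w_k}\varphi(c)\,d_{I^c}.
\]

\begin{algorithm}[H]
\caption{{\tt Search}$(x,\mu)$; all measurements are made at $x$}
\begin{algorithmic}
\State 0. Draw independent uniform labels $\omega_j$ and signs $s_j$.
\State 1. \emph{Screening.} One trial draws fresh signs $\zeta_I$ for the cells of level $0$,
measures $y=y(\sum_I\zeta_Id_I)$, and records $\zeta_Iy$ for every $I$. Let $\hat m_I$ be the median
of $\lceil4\ln(20B_0)\rceil$ averages, each over $\lceil2^{16}\mu^{-2}\rceil$ trials. Keep the cells
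with $|\hat m_I|\ge3\mu/4$.
\State 2. \emph{Timing.} For each kept cell, measure $d_I$ until $|y(d_I)|\ge\mu/4$, and let
$\tau_I$ be the number of measurements. If this step needs more than $2^{14}\mu^{-2}$ measurements
in total, return $\emptyset$.
\State 3. \emph{Descent.} For each kept cell $I$, fix $Q=\min\{200\tau_I,\lceil10\mu^{-2}\rceil\}$.
Repeat the following attempt until $I$ has level $K$, at most $25K$ times.
\State \quad (a) If $\kappa=3$, measure the pair $(d_I,d'_I)$ in $Q$ calls. Take the call with the
largest $|y(d_I)|$, and let $c$ be the integer nearest to $y(d'_I)/y(d_I)$.
\State \quad\phantom{(a)} If $\kappa=2$, measure $d'_I$ in $Q$ calls and let
$c=\lfloor\log_\beta(16\max|y(d'_I)|/\mu)\rfloor$.
\State \quad\phantom{(a)} If $c$ is undefined or is not the index of a child, set $c=1$.
\State \quad (b) Measure $d_{I^c}$ in $Q$ calls. If some $|y(d_{I^c})|\ge\mu/16$, replace $I$ by
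$I^c$.
\State 4. Return every $j$ such that $\omega_j$ is the only label in some reached cell of level $K$.
\end{algorithmic}
\end{algorithm}

Step 1 is a stochastic version of the sketch of \citet{ccf}, and the ratio in Step 3(a) is the
decoder of \citet{ipw}. Step 2 is needed because a coordinate with mean $\mu$ may vanish in all but
a $\mu^2$ fraction of the samples, and there may be $\mu^{-2}$ kept cells. It gives each cell a
budget governed by that cell's own second moment. These moments sum to $O(1)$.

\begin{lemma}\label{lem:search}
Let $\kappa\in\{2,3\}$ and $\mu\in[\gamma,1]$. {\tt Search}$(x,\mu)$ always makes
$O(\Lambda_\kappa\mu^{-2})$ calls and returns at most $2^{14}\mu^{-2}$ indices. Each $i$ with
$|\partial_iF(x)|\ge\mu$ is returned with probability at least $1/2$.
\end{lemma}

We now build gradient estimates along a trajectory $u_0,u_1,\ldots\in X$. Let the steps
$t=1,\dots,T$ have fixed weights $\alpha_t\in(0,\gamma^2]$ that sum to $1$. For each \emph{scale}
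$h=0,\dots,\lfloor\log_2(1/\gamma)\rfloor$ put $\mu_h=2^h\gamma$, and split the steps into
consecutive \emph{groups} according to the value of $\lceil3^h(\alpha_1+\dots+\alpha_t)\rceil$.

\begin{algorithm}[H]
\caption{{\tt Estimate} at step $t$; the set $H$ is initially empty and is kept between steps}
\begin{algorithmic}
\State 1. Let $S_t=H\cup\{j:|(u_{t-1})_j|\ge\gamma^2\}$. Let $d_t$ have independent random signs on
$S_t$ and zeros elsewhere. Measure $d_t$ at $u_{t-1}$ and output $\hat G_t=y(d_t)\,d_t$.
\State 2. For each scale $h$ at which $t$ is the last step of its group, draw a step $t'$ of that
group with probability proportional to $\alpha_{t'}$, and add {\tt Search}$(u_{t'-1},\mu_h)$ to $H$.
\end{algorithmic}
\end{algorithm}

A single $\hat G_t$ may miss almost all of the gradient. The next lemma shows that the accumulated
bias is nevertheless small. Put $q=\ln(2^{17}\gamma^{-2})$.

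\begin{lemma}\label{lem:est}
Suppose each $u_{t-1}\in X$ is determined before step $t$. The $T$ steps of {\tt Estimate} make
$T+O(\Lambda_\kappa\gamma^{-2})$ calls. Moreover $\EE\|\hat G_t\|_q^2\le23$, and for every fixed
$x\in X$,
\begin{equation}\label{eq:bias}
\EE\sum_{t=1}^T\alpha_t\la\nabla F(u_{t-1})-\hat G_t,\ u_{t-1}-x\ra\le16\gamma .
\end{equation}
\end{lemma}

It remains to insert these estimates into a variant of the sliding scheme of \citet{lan}. Let
$q_*=q/(q-1)$, and let $U$ be the Bregman divergence of $\psi(x)=\frac{q-1}2\|x\|_{q_*}^2$. The
method uses $V$ for the smooth term and $U$ for the non-smooth term.

\begin{algorithm}[H]
\caption{Sliding with Coordinate Search ({\tt SCS})}
\begin{algorithmic}
\State {\bf Input:} $x_0$ and $N$. Set $u_0=\overline x_0=x_0$, $V_0=V(x_0,\cdot)$ and
$\lambda=\frac{4L}{N(N+1)}$.
\State Let $a_k=\frac{2k}{N(N+1)}$. Block $k$ consists of the next
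$T_k=\lceil a_kq\gamma^{-2}\rceil$ steps, each of weight $\alpha_t=a_k/T_k$.
\For{$k=1,\dots,N$}
\State 1. Set $\underline x_k=\frac{k-1}{k+1}\overline x_{k-1}+\frac2{k+1}x_{k-1}$ and compute
$\nabla g(\underline x_k)$.
\State 2. For each step $t$ of block $k$, obtain $\hat G_t$ from {\tt Estimate} and set
\begin{equation}\label{eq:step}
u_t=\argmin_{u\in X}\Bigl\{\alpha_t\la\hat G_t+\nabla g(\underline x_k),u\ra
+\frac{\lambda}{T_k}V_{k-1}(u)+\frac{3\gamma}{q}U(u_{t-1},u)\Bigr\}.
\end{equation}
\State 3. Let $x_k$ and $V_k(\cdot)$ be the averages of $u_t$ and of $V(u_t,\cdot)$ over block $k$.
\State 4. Set $\overline x_k=\frac{k-1}{k+1}\overline x_{k-1}+\frac2{k+1}x_k$.
\EndFor
\State {\bf Output:} $\overline x_N$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\kappa\in\{2,3\}$, assume \eqref{eq:param}, and take
$N=\max\{1,\lceil2\sqrt{LD^2/\e}\,\rceil\}$. Then {\tt SCS} satisfies
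$\EE\Psi_0(\overline x_N)-\min_X\Psi_0\le\e$. It computes $N$ gradients of $g$, and the number of
its calls to the $\kappa$-point oracle is
\[
O\left(\sqrt{\frac{LD^2}{\e}}+\frac{M^2}{\e^2}\,\Lambda_\kappa\right).
\]
\end{theorem}
In particular, a deterministic convex $M$-Lipschitz function can be minimized over the simplex from
$O(M^2\e^{-2}(\ln(M/\e)+\ln\ln n))$ of its values.

\subsection{Lower Bounds}\label{sec:lower}
Let $X$ be the simplex, $g=0$ and $\Delta=0$. Let the samples be convex and satisfy \eqref{eq:lip}
on the ball $\|x\|_2\le3$, and allow queries anywhere in this ball. Denote by $\cT_\kappa$ the least
number of $\kappa$-point calls with which some randomized method attains expected error at most $\e$
on every such instance.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ such that for all $n\ge n_0$, $\e\le M/7$ and
$\kappa\ge2$,
\[
\cT_2\ge c\,\frac{M^2}{\e^2}\cdot\frac{\ln n}{\ln\ln n},\qquad\qquad
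\kappa\,\cT_\kappa\ge c\,\frac{M^2}{\e^2}\,\ln\ln n .
\]
Both bounds hold already for affine samples.
\end{theorem}

Comparing the two theorems gives the exact order in high dimension.

\begin{corollary}
Fix $a\in(0,1)$, $b>0$ and $\kappa\ge3$. For $n\ge n_0$, with constants depending only on
$a,b,\kappa$,
\[
\cT_2=\Theta\Bigl(\frac{M^2\ln n}{\e^2\ln\ln n}\Bigr)\ \text{ if }\ln\frac M\e\le(\ln n)^{a},
\qquad\quad
\cT_\kappa=\Theta\Bigl(\frac{M^2\ln\ln n}{\e^2}\Bigr)\ \text{ if }\frac M\e\le(\ln n)^b .
\]
\end{corollary}

At fixed accuracy, $\cT_2$ is thus exponential in $\cT_3$. The ratio $\cT_2/\cT_3$ tends to infinity
whenever $\ln(M/\e)=o(\ln n/\ln\ln n)$. Under \eqref{eq:lip}, at any accuracy, no two-point method
improves on $M^2\e^{-2}\ln n$ by more than a factor $O(\ln\ln n)$.

\section{From Composite Optimization to Decentralized Optimization}\label{sec:dec}
Let $f=\frac1m\sum_{i=1}^mf_i$, where node $i$ of a connected network has a $\kappa$-point oracle
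for $f_i$ under the assumptions above. Let $W$ be the graph Laplacian, $\lambda^+_{\min}$ its least
positive eigenvalue, and $\chi=\lambda_{\max}/\lambda^+_{\min}$. As in \citet{bgg}, each node holds
its own copy of the variable and disagreement is penalized:
\begin{equation}\label{eq:pen}
\min_{\x\in X^m}\ \frac1m\sum_{i=1}^mf_i(x^i)+g(\x),\qquad
g(\x)=\frac{M^2}{m\lambda_{\min}^+\e}\,\x^\top(W\otimes I_n)\x .
\end{equation}
One gradient of $g$ takes one communication round. Each node runs its own copy of {\tt Estimate},
so the searches need no communication.

\begin{corollary}\label{cor:dec}
Let $\kappa\in\{2,3\}$ and assume \eqref{eq:param}. Using $O(\sqrt\chi M/\e)$ communication rounds
and
\[
O\left(\frac{\sqrt\chi M}{\e}+\frac{M^2}{\e^2}\Lambda_\kappa\right)
\]
oracle calls at each node, the nodes obtain points $x^1,\dots,x^m\in X$, with mean $\hat x$, such
that
\[
\EE\,\frac1m\sum_{i=1}^mf(x^i)-\min_Xf\le2\e,\qquad
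\EE\,\frac1m\sum_{i=1}^m\|x^i-\hat x\|_2^2\le\frac{3\e^2}{M^2}.
\]
\end{corollary}

\section{Discussion}
On a high-dimensional simplex, the price of having no derivatives is $\ln n/\ln\ln n$ with two
values per sample and $\ln\ln n$ with three. The gap is not caused by heavy tails: for fixed $\e/M$,
the hard samples have sub-Gaussian Lipschitz constants, uniformly in $n$.

Two limitations remain. First, we do not know whether the additive term $\ln(M/\e)$ is necessary.
Because of it, our upper bounds do not improve on $\ln n$ when $n$ is polynomial in $M/\e$. Second,
{\tt SCS} asks more of the oracle than {\tt zoSA} does: each sample must be convex, and the
admissible $\Delta$ is a much smaller polynomial. The largest noise level compatible with a doubly
logarithmic bound is open.

\appendix
\part*{Appendix}

\section{Basic Facts}
\textbf{Second moment bound.} For a real random variable $Y$ and $a\ge0$, Cauchy--Schwarz gives
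\begin{equation}\label{eq:pz}
\EE|Y|\le a+\sqrt{\EE Y^2\cdot\PP(|Y|\ge a)} .
\end{equation}

\noindent\textbf{The divergence $U$.} For $p\in(1,2]$ the function $\frac12\|\cdot\|_p^2$ is
$(p-1)$-strongly convex in $\|\cdot\|_p$. Also $U(u,x)=\psi(x)+\psi(u)-\la\nabla\psi(u),x\ra$ and
$\|\nabla\psi(u)\|_q=(q-1)\|u\|_{q_*}$. Hence, for $u,x\in X$,
\begin{equation}\label{eq:U}
\tfrac12\|u-x\|_{q_*}^2\le U(u,x)\le2q .
\end{equation}

\noindent\textbf{Information inequalities.} Let an index $i^*$ have law $\pi$, and let $Y$ have law
$P_i$ given $i^*=i$. For any mixture $R=\sum_j\rho_jR_j$ and any choice of components $j(i)$, the
mutual information satisfies
\begin{equation}\label{eq:mix}
\mathrm I(i^*;Y)\le\sum_i\pi_i\KL(P_i\|R)
\le\sum_i\pi_i\Bigl[\KL(P_i\|R_{j(i)})+\ln\frac1{\rho_{j(i)}}\Bigr].
\end{equation}
If $\pi^0$ is uniform on $\{1,\dots,n\}$ and $z_i>0$, Jensen's inequality gives
\begin{equation}\label{eq:dv}
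\sum_i\pi_i\ln z_i\le\KL(\pi\|\pi^0)+\ln\Bigl(\frac1n\sum_iz_i\Bigr).
\end{equation}
If $\pi=\pi^0$ and $i^*$ can be guessed from $Y$ with probability at least $1/2$, then
$\mathrm I(i^*;Y)\ge\frac12\ln n-\ln2$ (Fano's inequality).

\section{Missing Proofs from Section~\ref{sec:upper}}
\subsection{Proof of Lemma~\ref{lem:meas}}
The claims about $F$ and $G$ follow from Jensen's inequality, Rademacher's theorem, \eqref{eq:lip}
and dominated convergence. For the last bound we may take $\|d\|_2=1$. Fix $\xi$ and put
\[
R=\frac{f(z+rd,\xi)-f(z,\xi)}r-\la G,d\ra .
\]
By convexity, almost surely $0\le R\le\la\nabla f(z+rd,\xi)-\nabla f(z,\xi),d\ra\le2M(\xi)$.

The points $z$ and $z+rd$ are uniform in two balls of radius $\gamma$ whose intersection contains a
ball of radius $\gamma-r/2$. The total variation distance between their laws is therefore at most
$nr/(2\gamma)$. It follows that $\EE_ZR\le M(\xi)nr/\gamma$, and so $\EE R^2\le2nr/\gamma$. Since
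$|y(d)-\la G,d\ra|\le R+2\Delta/r$, the mean squared error is at most
$4nr/\gamma+8\Delta^2/r^2\le\delta^2$.

\subsection{Proof of Lemma~\ref{lem:search}}
\emph{Cost.} Step 1 makes $O(\mu^{-2}\ln\beta)$ calls, and $\ln\beta=O(\ell)$. If Step 3 is reached,
then $\sum_I\tau_I\le2^{14}\mu^{-2}$. This bounds the number of kept cells, hence the size of the
output. It also shows that Step 3 makes $O(K\mu^{-2})$ calls. It remains to check that
$K=O(\Lambda_\kappa)$.

For $\kappa=3$ we have $B_{k+1}\ge B_k^{6/5}$, so $K=O(\ln\ln n)$. For $\kappa=2$ put
$v=\log_\beta(20n)$. If $v\le100$, then $w_k\ge2$ gives $K=O(\ln\beta)$. Otherwise
$\log_\beta B_k\ge\sqrt v$ after $O(\sqrt v\ln\beta)=O(\ln n/\sqrt v)$ levels. From then on
$w_k\ge\sqrt v/6\ge v^{1/10}$. Thus $K=O(\ln n/\ln v)=O(\Lambda_2)$.

\medskip\noindent\emph{Good labels and signs.} Fix $i$ with $|\EE G_i|\ge\mu$, and let $I_k$ be the
cell of level $k$ that contains $\omega_i$. Call $y(d)-d_iG_i$ the \emph{noise} of a measurement.
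Given the labels, the signs and the past, its second moment is at most
\[
\sigma^2(d)=2\,\EE_G\Bigl(\sum_{j\ne i}d_jG_j\Bigr)^2+2\delta^2\|d\|_2^2 .
\]
For $k<K$ define
\[
\sigma_k^2=\sigma^2(d'_{I_k})+B_k^{1/2}\sigma^2(d_{I_k})+\sum_{c=1}^{w_k}\sigma^2(d_{I_k^c}).
\]
By \eqref{eq:param}, $\delta^2n\le1/B_k$ for $k<K$. Averaging over the signs removes the cross
terms, and each $j\ne i$ has $\omega_j\in I_k$ with probability $1/B_k$. The entries of $d'_{I_k}$
are at most $B_k^{1/4}$ in absolute value. Each of the three terms of $\sigma_k^2$ therefore has
mean at most $4B_k^{-1/2}$. Since $B_k\ge2^kB_0$, we get $\EE\sum_k\sigma_k^2\le41\cdot2^{-32}\mu^8$.

For a cell $I$ of level $0$ put $m_I=\la\EE G,d_I\ra$ and $v_I=\EE_G\la G,d_I\ra^2$. Then
$\EE\sum_Iv_I\le1$. By Markov's inequality and $B_K\ge20n$, each of the following fails with
probability at most $0.05$:
\begin{equation}\label{eq:good}
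\sum_{k<K}\sigma_k^2\le2^{-22}\mu^8,\qquad \sum_Iv_I\le20,\qquad
\omega_i\text{ is the only label in }I_K .
\end{equation}
From now on we fix labels and signs that satisfy \eqref{eq:good}.

\medskip\noindent\emph{Screening.} A record $\zeta_Iy$ is the sum of two terms. The first,
$\zeta_I\la G,\sum_J\zeta_Jd_J\ra$, is independent across trials, with mean $m_I$ and second moment
at most $20$. The second has conditional mean absolute value at most $\delta\sqrt n\le2^{-32}\mu$.
Apply Chebyshev's inequality to the first term and Markov's to the second, both at level $\mu/16$.
Given the past, each average is then within $\mu/8$ of $m_I$ with probability at least $0.9$.

By the Azuma--Hoeffding inequality and a union bound over the $B_0$ cells, $|\hat m_I-m_I|\le\mu/8$
for all $I$, except with probability $0.05$. Assume that this holds. Every kept cell then has
$|m_I|\ge5\mu/8$. The cell $I_0$ is kept, because $|m_{I_0}|\ge\mu-\sigma(d_{I_0})\ge7\mu/8$.

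\medskip\noindent\emph{Timing.} Consider the times $\tau_I$ without the cap. For a kept cell, given
the past, $\EE|y(d_I)|\ge\mu/2$ and $\EE y(d_I)^2\le v'_I:=2v_I+2\delta^2\|d_I\|_2^2$. By
\eqref{eq:pz}, each measurement ends the wait with probability at least $\mu^2/(16v'_I)$. Since
$\sum_Iv_I'\le42$, we get $\EE\sum_I\tau_I\le672\mu^{-2}$. The cap is therefore exceeded with
probability at most $0.05$.

Call a measurement a \emph{hit} if $|G_i|\ge\mu/8$, and let $p$ be the probability of a hit. By
\eqref{eq:pz}, $p\ge\mu^2/2$. A measurement of $d_{I_0}$ ends the wait with probability at most
$p+64\sigma^2(d_{I_0})/\mu^2\le2p$. So $\tau_{I_0}>1/(40p)$, except with probability $0.05$. In that
case the descent from $I_0$ has
\[
5/p\le Q\le11\mu^{-2}.
\]

\noindent\emph{Descent.} Consider an attempt made in $I_k$, and write $I_{k+1}=I_k^{c^*}$. Call the
attempt \emph{quiet} if all its noises are less than $\mu/64$ in absolute value, where the noises of
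$d_{I_k}$ are first multiplied by $B_k^{1/4}$. By Chebyshev's inequality, it fails to be quiet with
probability at most $\eta_k=11\cdot2^{12}\sigma_k^2/\mu^4$. By \eqref{eq:good},
$\sum_k\eta_k\le0.011$.

Call the attempt \emph{good} if it is quiet, both (a) and (b) contain a hit, and $|G_i|\le15/\mu$
throughout (a). Given the past, an attempt is good with probability at least
$1-0.011-2e^{-5}-11/225>0.9$. We claim that a good attempt selects $c=c^*$.
\begin{itemize}
\item If $\kappa=3$, the chosen call has $|y(d_{I_k})|>\mu/16$. The term $G_i$ cancels in
$y(d'_{I_k})-c^*y(d_{I_k})$, so this difference is less than $\mu/32$ in absolute value. The ratio
is thus at distance less than $1/2$ from $c^*$.
\item If $\kappa=2$, then $\beta^{c^*}\mu/16\le\max|y(d'_{I_k})|<16\beta^{c^*}/\mu$. Hence
$16\max|y(d'_{I_k})|/\mu\in[\beta^{c^*},\beta^{c^*+1})$.
\end{itemize}
The hit in (b) then moves the descent to $I_{k+1}$. A quiet attempt never moves to a wrong child,
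because a measurement of such a child consists of noise only.

The expected number of attempts made in $I_k$ is therefore at most $1/0.9$. So the descent makes a
wrong move with probability at most $\sum_k\eta_k/0.9<0.02$. By Markov's inequality, it needs more
than $25K$ attempts in $I_0,\dots,I_{K-1}$ with probability at most $0.05$. Otherwise it reaches
$I_K$, and $i$ is returned.

The failure probabilities sum to at most $0.15+0.05+0.1+0.07<1/2$.

\subsection{Proof of Lemma~\ref{lem:est}}
Scale $h$ has at most $3^h$ groups. Each has weight at most $3^{-h}+\gamma^2\le2\cdot3^{-h}$. Since
$\sum_h3^h\mu_h^{-2}\le4\gamma^{-2}$, Lemma~\ref{lem:search} gives the number of calls and the bound
$|H|\le2^{16}\gamma^{-2}$. As $\|u_{t-1}\|_1\le1$, we have $|S_t|\le2^{17}\gamma^{-2}$, and so
$\|d_t\|_q\le e$. Also $\EE y(d_t)^2\le2+2\delta^2n\le3$. Hence $\EE\|\hat G_t\|_q^2\le3e^2\le23$.

Let $R_t$ be $\nabla F(u_{t-1})$ with the coordinates in $S_t$ set to zero. By
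Lemma~\ref{lem:meas}, the conditional mean of $\nabla F(u_{t-1})-\hat G_t$ differs from $R_t$ by at
most $\delta\sqrt n\le\gamma$ in $\|\cdot\|_\infty$. The part of $u_{t-1}$ outside $S_t$ has squared
Euclidean norm at most $\gamma^2\|u_{t-1}\|_1\le\gamma^2$, so $\la R_t,u_{t-1}\ra\le\gamma$. Since
$x$ is fixed and $\|x\|_1\le1$, the left side of \eqref{eq:bias} is at most
\begin{equation}\label{eq:res}
3\gamma+\max_i\ \EE\sum_t\alpha_t|(R_t)_i| .
\end{equation}

Fix a coordinate $i$ and a scale $h$. For a group $\Gamma$ of this scale put
\[
W_\Gamma=\sum_{t\in\Gamma}\alpha_t\one\bigl[|(R_t)_i|\ge\mu_h\bigr].
\]
Let $E_\Gamma$ be the event that $W_\Gamma>0$ and the search closing $\Gamma$ returns $i$. The value
$W_\Gamma$ is determined before $t'$ is drawn. By Lemma~\ref{lem:search}, the conditional
probability of $E_\Gamma$ is at least $\frac12W_\Gamma/(2\cdot3^{-h})$.

After $E_\Gamma$ occurs, $i$ stays in $H$, and so $W_{\Gamma'}=0$ for all later groups $\Gamma'$.
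The events $E_\Gamma$ of one scale are thus disjoint, which gives
$\EE\sum_\Gamma W_\Gamma\le4\cdot3^{-h}$. Every $z\in[0,1]$ satisfies
$z\le\gamma+\sum_h\mu_h\one[z\ge\mu_h]$. Consequently
\[
\EE\sum_t\alpha_t|(R_t)_i|\le\gamma+4\gamma\sum_{h\ge0}(2/3)^h=13\gamma .
\]
Together with \eqref{eq:res}, this proves \eqref{eq:bias}.

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $M=1$. The weights satisfy $\sum_t\alpha_t=1$ and $\alpha_t\le\gamma^2/q$, and
$T\le N+q\gamma^{-2}$. Lemma~\ref{lem:est} therefore gives the number of calls.

Fix $x\in X$ and a step $t$ of block $k$. Put $b_t=\la\nabla F(u_{t-1})-\hat G_t,u_{t-1}-x\ra$.
Since $F$ is convex and $1$-Lipschitz, and $\|\cdot\|_2\le\|\cdot\|_{q_*}$,
\[
F(u_t)-F(x)\le b_t+\la\hat G_t,u_t-x\ra+(1+\|\hat G_t\|_q)\|u_t-u_{t-1}\|_{q_*}.
\]
The function $V_{k-1}-\nu$ is affine, so the optimality condition for \eqref{eq:step} reads
\begin{align*}
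\alpha_t\la\hat G_t+\nabla g(\underline x_k),u_t-x\ra\le{}&
\frac\lambda{T_k}\bigl[V_{k-1}(x)-V(u_t,x)-V_{k-1}(u_t)\bigr]\\
&+\frac{3\gamma}q\bigl[U(u_{t-1},x)-U(u_t,x)-U(u_{t-1},u_t)\bigr].
\end{align*}
Combining these two inequalities with \eqref{eq:U} and Young's inequality, we get
\[
\alpha_t\bigl[F(u_t)-F(x)+\la\nabla g(\underline x_k),u_t-x\ra\bigr]+\frac\lambda{T_k}V_{k-1}(u_t)
\le\frac\lambda{T_k}\bigl[V_{k-1}(x)-V(u_t,x)\bigr]+\rho_t,
\]
where
\[
\rho_t=\frac{3\gamma}q\bigl[U(u_{t-1},x)-U(u_t,x)\bigr]
+\frac{q\alpha_t^2}{6\gamma}(1+\|\hat G_t\|_q)^2+\alpha_tb_t .
\]
By \eqref{eq:U} and Lemma~\ref{lem:est},
$\EE\sum_t\rho_t\le6\gamma+\frac{34}6\gamma+16\gamma\le28\gamma$.

Now sum over block $k$. By strong convexity of $\nu$ and Jensen's inequality, the average of
$V_{k-1}(u_t)$ over the block is at least $\frac12\|x_k-x_{k-1}\|^2$. Hence
\begin{equation}\label{eq:block}
a_k\bigl[F(x_k)-F(x)+\la\nabla g(\underline x_k),x_k-x\ra\bigr]+\frac\lambda2\|x_k-x_{k-1}\|^2
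\le\lambda\bigl[V_{k-1}(x)-V_k(x)\bigr]+\sum_{t\in\text{block }k}\rho_t .
\end{equation}

Let $A_k=a_1+\dots+a_k$. Then $a_k/A_k=2/(k+1)$ and $La_k^2/A_k\le\lambda$. Since
$\overline x_k-\underline x_k=\frac{a_k}{A_k}(x_k-x_{k-1})$, smoothness and convexity of $g$ give
\[
A_kg(\overline x_k)\le A_{k-1}g(\overline x_{k-1})
+a_k\bigl[g(x)+\la\nabla g(\underline x_k),x_k-x\ra\bigr]+\frac\lambda2\|x_k-x_{k-1}\|^2 .
\]
Add $A_kF(\overline x_k)\le A_{k-1}F(\overline x_{k-1})+a_kF(x_k)$, apply \eqref{eq:block}, and sum
over $k$. Using $A_N=1$ and $f\le F\le f+\gamma$, we conclude that
\[
\EE\Psi_0(\overline x_N)-\Psi_0(x)\le\lambda V(x_0,x)+29\gamma
\le\frac{2LD^2}{N(N+1)}+\frac{29\e}{60}\le\e .
\]

\section{Missing Proofs from Section~\ref{sec:lower}}
\subsection{Proof of Theorem~\ref{thm:lower}}
\emph{The instance.} Let $i^*$ be uniform on $\{1,\dots,n\}$, and put $p=48\e^2/M^2\le1$. A sample
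consists of independent $b\sim\mathrm{Bernoulli}(p)$, $\eta\sim\cN(1,1)$, $\zeta\sim\cN(0,1)$ and
$w\sim\cN(0,I_n/n)$, and
\[
f(x,\xi)=\frac{Mb}{\sqrt{3p}}\bigl(-\eta\,x_{i^*}+\la w,x\ra+\zeta\bigr).
\]
Then $\EE\|\nabla f(x,\xi)\|_2^2=M^2$ and $f(x)=-4\e x_{i^*}$. An output $\hat x$ with expected
error at most $\e$ has $\hat x_{i^*}>1/2$ with probability at least $1/2$. On this event it
identifies $i^*$.

Let the transcript contain the random seed of the method, the answers, and the bits $b$. Let $J_t$ be
the mutual information between $i^*$ and the transcript after $t$ calls. By Fano's inequality, a
successful method with $T$ calls has
\begin{equation}\label{eq:fano}
J_T\ge\tfrac12\ln n-\ln2 .
\end{equation}
A call with $b=0$ carries no information. So $J_{t+1}-J_t$ equals $p$ times the expected information
in a call with $b=1$. Below we condition on the past and on $b=1$, write $\pi$ for the posterior of
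$i^*$, and drop the known factor $M/\sqrt{3p}$.

\medskip\noindent\emph{Two points.} The answers at $x$ and $x'$ are equivalent to
\[
Y_1=-\eta d_{i^*}+\la w,d\ra,\qquad Y_2=-\eta x_{i^*}+\la w,x\ra+\zeta,
\]
where $d$ is $x-x'$ rescaled to $\|d\|_2^2=n$. If $x=x'$, only $Y_2$ is present.

Given $i^*=i$, we have $Y_1\sim\cN(-d_i,1+d_i^2)$. Let $j(i)=\lceil\log_4(1+d_i^2)\rceil$. Then
\[
\KL\bigl(\cN(-d_i,1+d_i^2)\,\big\|\,\cN(0,4^{j(i)})\bigr)
=\frac12\Bigl[\frac{1+2d_i^2}{4^{j(i)}}-1+\ln\frac{4^{j(i)}}{1+d_i^2}\Bigr]\le\frac{1+\ln4}2<2 .
\]
Since $d_i^2\le n$, the index $j(i)$ takes at most $2+\log_4(1+n)$ values. Applying \eqref{eq:mix}
with the uniform mixture gives $\mathrm I(i^*;Y_1)\le2+\ln(2+\log_4(1+n))$.

Next, $\|x\|_2\le3$ implies $\EE Y_2^2\le28$, and $\zeta$ is independent of $(i^*,\eta,w)$. With
$\mathrm h$ denoting differential entropy,
\[
\mathrm I(i^*;Y_2\mid Y_1)\le\mathrm h(Y_2)-\mathrm h(\zeta)\le\tfrac12\ln28<2 .
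\]
Thus $J_T=O(pT\ln\ln n)$, and \eqref{eq:fano} gives the first bound.

\medskip\noindent\emph{Any number of points.} This part adapts the information-growth argument of
\citet{pw}. We add $\eta$ and $\zeta$ to the transcript, which preserves \eqref{eq:fano}. Let
$k=\min\{\kappa,n\}$, and let $P$ be a $k\times n$ matrix with orthonormal rows whose span contains
the queried points. Write $P_i$ for its $i$-th column. Given $\eta$ and $\zeta$, the answers are a
function of
\[
Y=\theta_{i^*}+\sqrt n\,Pw,\qquad\theta_i=-\eta\sqrt n\,P_i .
\]
Here $\sqrt nPw\sim\cN(0,I_k)$. The numbers $z_i=1+\|\theta_i\|_2^2/k$ have average $1+\eta^2$.

Let $j(i)=\lceil\log_4z_i\rceil$. Then
\[
\KL\bigl(\cN(\theta_i,I_k)\,\big\|\,\cN(0,4^{j(i)}I_k)\bigr)
=\frac k2\Bigl[\frac{z_i}{4^{j(i)}}-1+\ln4^{j(i)}\Bigr]\le k\,j(i)\ln2 .
\]
Apply \eqref{eq:mix} with weights $\rho_j=2^{-j-1}$, $j\ge0$. Then use
$j(i)\ln2\le\frac12\ln z_i+\ln2$, inequality \eqref{eq:dv}, and $\EE\ln(1+\eta^2)\le\ln3$. The
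information in the call is at most
\[
\frac{k+1}2\bigl[\KL(\pi\|\pi^0)+\ln3+2\ln2\bigr]+\ln2\le\kappa\bigl[\KL(\pi\|\pi^0)+4\bigr].
\]
The expectation of $\KL(\pi\|\pi^0)$ over the past is $J_t$. So
$J_{t+1}+4\le(1+p\kappa)(J_t+4)$, and $J_T+4\le4e^{p\kappa T}$. With \eqref{eq:fano} this gives
$p\kappa T\ge\ln(\frac18\ln n)$, which is the second bound.

\section{Missing Proofs from Section~\ref{sec:dec}}
\subsection{Proof of Corollary~\ref{cor:dec}}
Let $M=1$. On $X^m$ use the norm $\|\x\|^2=\frac1m\sum_i\|x^i\|_2^2$ and $\nu=\frac12\|\cdot\|^2$.
Then $D\le2$, and the penalty in \eqref{eq:pen} has $L=2\chi/\e$. So $N=O(\sqrt\chi/\e)$.

Node $i$ performs \eqref{eq:step} with the Euclidean $V$, its own estimates for $f_i$, and the vector
$m\nabla_{x^i}g(\underline\x_k)$ in place of $\nabla g(\underline x_k)$. Lemma~\ref{lem:est} applies
at each node, since it only requires each query point to be determined by the past. This gives the
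number of calls, and it gives \eqref{eq:block} at each node with $x$ a minimizer of $f$.

Averaging \eqref{eq:block} over the nodes yields the same inequality on $X^m$, and the rest of the
proof of Theorem~\ref{thm:upper} is unchanged. Let $\Psi_0$ be the objective of \eqref{eq:pen}. The
penalty vanishes at consensus, so the output $\x$ satisfies $\EE\Psi_0(\x)\le\min_Xf+\e$.

Put $s^2=\frac1m\sum_i\|x^i-\hat x\|_2^2$. Then $g(\x)\ge s^2/\e$, and so
$\Psi_0(\x)\ge f(\hat x)-s+s^2/\e$. It follows that
\[
\frac1m\sum_if(x^i)\le f(\hat x)+s\le\Psi_0(\x)+2s-\frac{s^2}\e\le\Psi_0(\x)+\e,
\qquad
\frac{s^2}{2\e}\le\Psi_0(\x)-\min_Xf+\frac\e2 .
\]
Taking expectations proves both claims.

\end{document}
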